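# The cost of a fixed representation: a tight trade-off between linear model size and learning over bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A propagation solver can rewrite its linear constraints during execution by substituting with two variable equations. We ask whether a good model, chosen in advance and combined with search and nogood learning, can do the same job. We give a system of $n^2+1$ equations and a family of domains within $[-R..R]$ which substitution refutes in $O(n^2)$ arithmetic operations. Among models with $s$ variables that are definable in linear integer arithmetic and independent of $R$, the best needs $R^{\Theta(n/\log s)}$ bounds nogoods in the worst case. This holds as $R\to\infty$, for $n^3\le s\le 2^{n/90}$, with long constraints split into short ones. The lower bound applies to every branching, learning and restart policy. For models of polynomial size whose auxiliary variables are linear expressions with polynomially bounded coefficients, we also prove a lower bound of $2^{n^{1/3-o(1)}}$ bounds nogoods on domains of polynomial size.

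**Keywords:** Linear integer constraints, substitution, reformulation, nogood learning, proof complexity

## 1. Introduction

A finite domain solver usually fixes the form of its constraints before search begins. The modeller may add auxiliary variables and implied constraints. After that only the domains change and, in a learning solver [13], nogoods over the same variables accumulate. Harvey and Stuckey [10] built a solver which also rewrites its constraints. It removes ground variables, and it uses two variable equations with unit coefficients to eliminate others. They proved that these steps never weaken propagation, and observed large savings on one family of benchmarks.

Any particular rewriting can be anticipated in the model. Suppose that $z=x_1+x_2-y_1-y_2$ and $e_{ij}=x_i-y_j$. If search fixes $e_{12}$ and $e_{21}$, substitution fixes $z$, but so does the implied constraint $z=e_{12}+e_{21}$. With $n$ terms of each sign there are $n!$ such constraints. A better model might share their parts, and learning might supply whatever is missing. So it is not clear that a modern solver needs to change its representation at all.

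We show that on this system a small fixed linear model, with learning over bounds, is far weaker than substitution. Write $s$ for the number of variables in the model and $[-R..R]$ for the range of the original variables. Our results concern refutations built from bounds nogoods and from inferences on short constraints.

- Every model definable in linear integer arithmetic and independent of $R$ needs $\Omega(R^{k})$ nogoods on some domains as $R\to\infty$, where $k=\lfloor n/(30\log s)\rfloor$, provided $k\ge3$ (Theorem 1).
- For $n^3\le s\le2^{n/90}$ there is a model which needs only $O(R^{2n/\log s+5})$ nogoods. So the exponent is determined up to a constant factor (Theorem 2 and Corollary 1).
- If the model has polynomial size and its auxiliary variables are linear expressions with polynomially bounded coefficients, then $2^{n^{1/3-o(1)}}$ nogoods are needed for some $R$ polynomial in $n$ (Theorem 3).

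Both lower bounds extend to nogoods with a limited number of holes. They do not cover binary encodings of the integers.

The closest earlier results that hold for all models concern propagation. Bessiere, Katsirelos, Narodytska and Walsh [4] used monotone circuits to rule out small clausal decompositions of the domain propagator for `alldifferent`. Gwynne and Kullmann [9] did the same for systems of parity constraints. These results do not bound the work of a learning solver. Resolution lower bounds do, but they normally concern one given encoding. The size–width relation [3] gives nothing here, because a model may have far more variables than the square of the width.

It is known that the choice of literals matters for learning [6, 14]. Chu and Stuckey [6] observed that a linear constraint has exponentially many partial sums, and proposed learning over those along one ordering. Our results give the worst case cost of every such selection made in advance. To our knowledge they are the first lower bounds for learning that hold over all small linear reformulations of a system.

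Section 2 defines models and refutations. Section 3 shows that a bounded, locally consistent perturbation forces refutations to be large. Section 4 constructs such a perturbation and proves the main theorem. Section 5 gives the matching upper bound, Section 6 treats small domains, and Section 7 concludes.

## 2. Models and Refutations

All variables take integer values, and logarithms are to base 2. A *range* is a set of consecutive integers, possibly unbounded. We study the constraint

$$C_n\;\equiv\; z=\sum_{i=1}^n x_i-\sum_{j=1}^n y_j\;\;\wedge\bigwedge_{1\le i,j\le n} e_{ij}=x_i-y_j .$$

We call its variables the *original* variables. For a permutation $\pi$ of $\{1,\dots,n\}$ and $c\in[-R..R]^n$ with $|\sum_i c_i|<R$, define the domain $D=D(\pi,c,R)$ by

$$D(e_{i\pi(i)})=\{c_i\},\qquad D(z)=\Big[\sum_i c_i+1\;..\;R\Big],$$

and $D(v)=[-R..R]$ for every other original variable.

PROPOSITION 1 *Substitution of ground variables and unit two variable equations refutes $C_n$ on $D(\pi,c,R)$ without search, in $O(n^2)$ arithmetic operations.*

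**Proof:** Ground substitution gives $x_i=y_{\pi(i)}+c_i$ for each $i$. Eliminating $x_i$ changes $O(n)$ constraints. After all $n$ eliminations the long equation reads $z=\sum_i c_i$, and this value is not in $D(z)$. ■

These are the substitutions made by the `edetect` solver of [10]. We compare them with the following class of fixed representations.

*Definition 1.* A *model* of $C_n$ is a conjunction of constraints, each definable in Presburger arithmetic, over a finite set $X$ of variables containing the original ones. Its solutions, restricted to the original variables, must be exactly the solutions of $C_n$.

A model is *linear of weight $s$* if $|X|\le s$ and, on its solutions, each $v\in X$ equals $b_v+f_v(x,y)$. Here $b_v$ is an integer, and $f_v$ is an integer linear form whose coefficients have absolute values summing to at most $s$.

A model may use linear equations, inequalities and disequations, their reifications, minimum, maximum, tables, and division or remainder by constants. Its auxiliary variables need not be determined by the original ones. Linear models include those obtained by introducing partial sums and adding implied constraints. Every model has more than $n^2$ variables.

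A *nogood* $N$ assigns a set $N(v)\subseteq\mathbb Z$ to each variable, and asserts that no solution lies in the product of these sets. Its *scope* is $\{v\mid N(v)\ne\mathbb Z\}$. We say that $N$ is a *resolvent* of $N_1$ and $N_2$ on $v$ if

$$N(v)\subseteq N_1(v)\cup N_2(v),\qquad N(w)\subseteq N_1(w)\cap N_2(w)\quad\text{for all }w\ne v .$$

Taking $N_1=N_2$ gives weakening.

*Definition 2.* An *$(r,h)$-refutation* of $D=D(\pi,c,R)$ in a model is a sequence of nogoods which ends with the nogood of empty scope, and in which every set $N(v)$ is a union of at most $h$ ranges. Each nogood must be one of the following:

- an *input axiom*, which has scope $\{v\}$ for an original variable $v$, with $N(v)\cap D(v)=\emptyset$;
- a *model axiom*, which has at most $r$ variables in its scope, and contains no solution of the model whose original variables lie in $[-R..R]$;
- a resolvent of two earlier nogoods.

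Its *size* is the number of nogoods. When $h=1$ we speak of *bounds nogoods*.

EXAMPLE 1 Suppose that $v=w+t$ propagates $v\ge5$ from $w\ge2$ and $t\ge3$. The explanation is the model axiom $v\le4\wedge w\ge2\wedge t\ge3$. Resolving it with a nogood $v\ge5\wedge q\le0$ gives $w\ge2\wedge t\ge3\wedge q\le0$. □

A failed run of a solver whose propagators read at most $r$ variables yields such a refutation, provided the auxiliary variables start with domains that exclude no solution in range. Explanations are model axioms. Each step of conflict analysis is a resolution step, and so is combining the two sides of a branch. A solver which propagates and branches on bounds has $h=1$. The definition is generous, since a model axiom may follow from the whole model rather than from one constraint.

Long linear constraints are covered by splitting them into constraints on three variables, as in [10, Theorem 2]. A bounds inference on the long constraint is replayed with one inference per partial sum. The partial sums then count among the $s$ variables. Partial sums introduced lazily from a fixed pool are covered by putting the whole pool in the model.

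## 3. From Perturbations to Lower Bounds

A nogood may mention every variable of the model, so local consistency alone does not make a refutation large. However, a random solution is usually far from most of the bounds in a nogood. It will be enough to perturb that solution consistently on the variables which are close to a bound.

Write points of $\mathbb Q^{2n}$ as $u=(\xi,\eta)$. A *chart* is an affine map $\sigma:\mathbb Q^{2n}\to\mathbb Q^X$, written $\sigma_v(u)=b_v+f_v(u)$, whose linear parts for the original variables are

$$f_{x_i}=\xi_i,\qquad f_{y_j}=\eta_j,\qquad f_{e_{ij}}=\xi_i-\eta_j,\qquad f_z=\sum_i\xi_i-\sum_j\eta_j .$$

For $I\subseteq X$ let $f_I(u)=(f_v(u))_{v\in I}$. Given $\pi$, let

$$V=\{(\xi,\eta)\mid \xi_i=\eta_{\pi(i)}\text{ for all }i\},$$

and let $\bar f_v$ be the restriction of $f_v$ to $V$. The *rank* of $I$ is the dimension of the span of $\{\bar f_v\mid v\in I\}$. A *basis* of $I$ is a subset of $I$ indexing a basis of that span. A set of small rank may contain many variables.

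*Definition 3.* Let $k,H\ge1$ be integers and let $W\subseteq\mathbb Z^{2n}$ be finite. A *$k$-strategy* of amplitude $H$ with witnesses $W$ assigns a nonempty set $S_I\subseteq[-H..H]^I$ to each $I\subseteq X$ of rank at most $k$, so that:

(a) if $I\subseteq J$, the projection $S_J|_I$ equals $S_I$;

(b) each $a\in S_I$ has $a_{e_{i\pi(i)}}=0$ and $a_z\ge1$, whenever these variables belong to $I$;

(c) if $|I|\le k$, each $a\in S_I$ equals $f_I(u)$ for some $u\in W$.

This adapts the strategies which characterize resolution width [1], with rank in place of cardinality. In the next lemma a random translation plays the role that a random restriction plays in arguments such as [2].

LEMMA 1 *Consider a model with at most $s$ variables, a chart $\sigma$, a permutation $\pi$, and a $k$-strategy of amplitude $H$ with witnesses $W$. Let $u_0\in\mathbb Z^{2n}$, let $d_1,\dots,d_n\in\mathbb Z^{2n}$ be a basis of $V$, and let*

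$$P=\Big\{u_0+\sum_i t_id_i\;\Big|\;t\in[0..T-1]^n\Big\}.$$

*Suppose that for all $p\in P$ and $u\in W\cup\{0\}$, the point $\sigma(p+u)$ is a solution with original variables in $[-R..R]$. Let $c_i=\sigma_{e_{i\pi(i)}}(u_0)$. Then every $(k,h)$-refutation of $D(\pi,c,R)$ has size at least*

$$\left(\frac{T}{4shH}\right)^{k}.$$

**Proof:** For $p\in P$, define the *window* of $v$ to be $[\sigma_v(p)-H\;..\;\sigma_v(p)+H]$. For a nogood $N$, let $I(N)$ be the set of variables $v$ whose window meets both $N(v)$ and its complement.

Choose $p$ uniformly from $P$. Membership in $N(v)$ changes between consecutive integers at most $2h$ times. Hence at most $4hH$ values of $\sigma_v(p)$ put $v$ in $I(N)$.

If $k$ variables have independent forms $\bar f_v$, they take any prescribed values with probability at most $T^{-k}$. To see this, choose $k$ coordinates of $t$ on which the forms have a nonsingular matrix, and condition on the other coordinates. Summing over the choices of variables and values gives

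$$\Pr[\operatorname{rank}I(N)\ge k]\le(4shH/T)^k .$$

Suppose a refutation is smaller than claimed. Then we can fix $p$ so that $I(N)$ has rank at most $k-1$ for all its nogoods.

Call $N$ *occupied* if there is $a\in S_{I(N)}$ such that

- $\sigma_v(p)+a_v\in N(v)$ for each $v\in I(N)$, and
- $N(v)$ contains the window of $v$ for each $v\notin I(N)$.

The last nogood is occupied.

Let $N$ be occupied by $a$, and be a resolvent of $N_1$ and $N_2$ on $v$. The set $J=I(N)\cup\{v\}$ has rank at most $k$, so by (a) we can extend $a$ to an element of $S_J$. Then $\sigma_v(p)+a_v$ lies in $N(v)$, and hence, without loss of generality, in $N_1(v)$. It follows that $\sigma_w(p)+a_w\in N_1(w)$ for all $w\in J$.

For $w\notin J$ the window of $w$ lies in $N(w)\subseteq N_1(w)$, so $I(N_1)\subseteq J$. For $w\in J\setminus I(N_1)$ the window meets $N_1(w)$, and is therefore contained in it. Thus the restriction of $a$ to $I(N_1)$ occupies $N_1$.

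Repeating this step, we reach an occupied axiom $N$. Its scope contains $I(N)$ and has at most $k$ elements. Extend $a$ to the scope and take a witness $u$ by (c). Then $\sigma(p+u)$ is a solution in range which lies in $N$. So $N$ is not a model axiom.

Finally, $\sigma_{e_{i\pi(i)}}(p)=c_i$ and $\sigma_z(p)=\sum_i c_i$. If $N$ is an input axiom with scope $\{v\}$, then (b) and the range assumption give $\sigma_v(p+u)\in D(v)$. This contradicts $N(v)\cap D(v)=\emptyset$. ■

## 4. A Lower Bound for All Models

Fix a chart on at most $s$ variables. A *relation* is a vector $\alpha\in\mathbb Q^X$ with $\sum_v\alpha_v\bar f_v=0$. Equivalently,

$$\sum_v\alpha_vf_v=\sum_{i=1}^n\lambda_i\,(\xi_i-\eta_{\pi(i)})$$

for unique *multipliers* $\lambda_1,\dots,\lambda_n$. We say that $\pi$ is *$(K,m)$-generic* if every relation with at most $K$ nonzero entries has more than $n-m$ equal multipliers. Informally, no short relation sums a middling number of the equations $x_i-y_{\pi(i)}=c_i$.

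The next proof uses a balanced splitting argument, like the one for the permanent in [11].

LEMMA 2 *For $0<m\le n/3$, the fraction of permutations which are not $(K,m)$-generic is at most $s^{2K}2^{-m}$.*

**Proof:** For a form $f=\sum_i\lambda_i\xi_i-\sum_j\nu_j\eta_j$, define the bipartite graph $G(f)=\{(i,j)\mid\lambda_i=\nu_j\}$. The form vanishes on $V$ exactly when $G(f)$ contains the perfect matching $\pi$.

Consider the span of $K$ of the forms $f_v$. There are at most $s^K$ such spans. On each, the differences $\lambda_i-\nu_j$ are linear functionals. Those which vanish at a given $f$ are spanned by at most $K$ of them, and this spanning set determines $G(f)$. So at most $s^K(n^2+1)^K\le s^{2K}$ graphs arise in all.

Suppose that $G(f)$ contains a perfect matching, and that no value occurs more than $n-m$ times among the $\lambda_i$. The components of $G(f)$ are balanced complete bipartite graphs, one for each value. Some union of components has $q$ vertices on each side, with $m\le q\le n-m$. Indeed, either the largest component will do, or we add components until the total first reaches $m$, at which point it is below $2m$.

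A permutation contained in $G(f)$ maps these $q$ left vertices onto the $q$ right vertices. The fraction of permutations which do so is $\binom nq^{-1}\le2^{-m}$. Summing over the graphs gives the result. ■

For the rest of this section let $\pi$ be $(4k+1,n/3)$-generic, with $n>3$. For a relation $\alpha$ with at most $4k+1$ nonzero entries, let $\theta(\alpha)$ be the value shared by more than $2n/3$ of its multipliers.

The function $\theta$ is linear on the relations supported in any fixed set of at most $4k+1$ variables. It is clearly homogeneous. It is additive because some index $i$ belongs to the majorities of $\alpha$, $\beta$ and $\alpha+\beta$ at once.

For $I$ of rank at most $2k$, define

$$A_I=\{a\in\mathbb Q^I\mid \alpha\cdot a=\theta(\alpha)\text{ for every relation }\alpha\text{ supported on at most }2k+1\text{ elements of }I\}.$$

LEMMA 3 *Each $A_I$ is a coset of $f_I(V)$, and $A_J|_I=A_I$ whenever $I\subseteq J$. Every $a\in A_I$ has $a_{e_{i\pi(i)}}=0$ and $a_z=1$ when these variables belong to $I$. If $|I|\le k$, then $A_I\subseteq f_I(\mathbb Q^{2n})$.*

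**Proof:** Let $B$ be a basis of $I$. For $v\in I\setminus B$, let $\alpha^v$ be the relation supported in $B\cup\{v\}$ with entry 1 at $v$. The equations $\alpha^v\cdot a=\theta(\alpha^v)$ define a coset of $f_I(V)$, and this coset contains $A_I$.

Conversely, let $\alpha$ be a relation with support $E\subseteq I$, where $|E|\le2k+1$. Then $\alpha=\sum_{v\in E\setminus B}\alpha_v\alpha^v$. All these relations are supported in $E\cup B$, which has at most $4k+1$ elements. By linearity of $\theta$, every point of the coset satisfies $\alpha\cdot a=\theta(\alpha)$. So the coset is $A_I$.

The projection $A_J|_I$ is a coset of $f_I(V)$ contained in $A_I$, and hence equals it. The unit vectors at $e_{i\pi(i)}$ and $z$ are relations, with $\theta=0$ and $\theta=1$ respectively.

Finally, let $|I|\le k$. Any $\alpha\in\mathbb Q^I$ with $\sum_v\alpha_vf_v=0$ is a relation with $\theta(\alpha)=0$. Thus each $a\in A_I$ is orthogonal to all such $\alpha$, and lies in the image of $f_I$. ■

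The sets $A_I$ have the consistency we need, but they are in general infinite, while Lemma 1 needs bounded amplitude. Consistent cosets cannot always be cut down to consistent finite sets.

EXAMPLE 2 The equations $a=b+1$, $b=c+1$ and $c=a+1$ define three lines which agree on their projections to single variables. No nonempty finite subsets of these lines agree in this way, as we see by considering the largest value that occurs. This is why bounds propagation eventually refutes the equations on every finite domain. □

The next lemma shows that consistency up to rank $2k$ rules out this behaviour up to rank $k$.

LEMMA 4 *There are nonempty finite sets $S_I\subseteq A_I$, for all $I$ of rank at most $k$, such that $S_J|_I=S_I$ whenever $I\subseteq J$.*

**Proof:** See the appendix. ■

THEOREM 1 *Consider a model of $C_n$ with at most $s$ variables, and suppose that $k=\lfloor n/(30\log s)\rfloor\ge3$. There are a permutation $\pi$ and constants $\varepsilon>0$ and $R_0$, depending on the model, with the following property. For every $R\ge R_0$ there is $c$ such that, for all $h\ge1$, every $(k,h)$-refutation of $D(\pi,c,R)$ has size at least*

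$$\varepsilon\,(R/h)^k .$$

**Proof:** We first construct a chart. By the theorem of Ginsburg and Spanier [8], a Presburger definable subset of $\mathbb Z^X$ is a finite union of sets $w_0+\mathbb Nw_1+\dots+\mathbb Nw_l$. The solutions of the model project onto all $(x,y)\in\mathbb Z^{2n}$, and finitely many proper affine subspaces cannot cover $\mathbb Z^{2n}$. So one of these sets has periods $w_1,\dots,w_{2n}$ whose $(x,y)$ parts $q_1,\dots,q_{2n}$ are independent. Define

$$\sigma\Big(\sum_i t_iq_i\Big)=w_0+\sum_i t_iw_i .$$

Each period is a difference of two solutions, and so satisfies $C_n$. Hence $\sigma$ is a chart. It gives a solution whenever all the $t_i$ are nonnegative integers. Let $\Lambda$ be the lattice generated by the $q_i$.

Since $s^{8k+2}2^{-n/3}\le s^{2-2k}<1$, Lemma 2 gives a $(4k+1,n/3)$-generic $\pi$. Take the sets $S_I$ of Lemma 4. By Lemma 3, each element of each $S_I$ with $|I|\le k$ has a rational witness. Multiply all these finitely many elements and witnesses by one positive integer, chosen so that every $S_I$ becomes integral and every witness lies in $\Lambda$. The result is a $k$-strategy whose amplitude $H$ and witnesses $W$ do not depend on $R$.

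Choose a basis $d_1,\dots,d_n$ of $V$ inside $\Lambda$. Put $u_0=\lfloor\delta R\rfloor\sum_iq_i$ and $T=\lfloor\delta'R\rfloor$. For $p\in P$ and $u\in W\cup\{0\}$, the coordinates of $p+u$ in the basis $(q_i)$ are integers of the form $\lfloor\delta R\rfloor+O(T+1)$.

Take $\delta>0$ small, and then $\delta'>0$ sufficiently smaller. For all large $R$ these coordinates are nonnegative, and every entry of $\sigma(p+u)$ lies in $[-R..R]$. Lemma 1 now gives the bound $(\lfloor\delta'R\rfloor/(4shH))^k$. ■

For a model of polynomial size the exponent is $\Omega(n/\log n)$. Enumerating the values of $y_1,\dots,y_n$ gives exponent $n$. So in the worst case, remodelling and learning over bounds together improve the exponent of plain enumeration by at most a logarithmic factor.

## 5. A Matching Model

The trade-off is attained by dividing the $y_j$ into blocks, and introducing every partial sum within each block.

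THEOREM 2 *For $1\le g\le n$ there is a linear model of $C_n$ with at most $(n+2)^2+g2^{\lceil n/g\rceil}$ variables in which every $D(\pi,c,R)$ has a $(3,1)$-refutation of size $O(n(4nR+1)^{g+4})$. The model consists of equations with unit coefficients on at most three variables.*

**Proof:** Partition $\{1,\dots,n\}$ into blocks $G_1,\dots,G_g$ of size at most $\lceil n/g\rceil$. Keep the equations for the $e_{ij}$, and replace the long equation by

$$\begin{aligned}
&X_0=0, && X_i=X_{i-1}+x_i && (1\le i\le n),\\
&Y_{b,\emptyset}=0, && Y_{b,A\cup\{j\}}=Y_{b,A}+y_j && (A\subseteq G_b,\ j\in G_b\setminus A),\\
& && Z_b=Z_{b-1}-Y_{b,G_b} && (1\le b\le g),
\end{aligned}$$

where $Z_0$ stands for $X_n$ and $Z_g$ stands for $z$. When the original variables lie in $[-R..R]$, all variables lie in $[-2nR..2nR]$. Values outside this range are therefore excluded by unary model axioms.

Call an equation *established* if every assignment in this range which violates it has been derived as a nogood. The equations of the model and the equations $e_{i\pi(i)}=c_i$ are established by axioms.

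Suppose two established equations involve $d$ variables in all. Then any linear combination of them can be established with $O((4nR+1)^d)$ further nogoods. Each assignment to the $d$ variables which violates the combination is a weakening of an earlier nogood. We then remove each cancelled variable by resolving its values together in increasing order, which keeps every set a range.

Let $A_b^i=G_b\cap\{\pi(1),\dots,\pi(i)\}$. We establish in turn, for $i=0,\dots,n$,

$$X_i-\sum_{b=1}^gY_{b,A_b^i}=c_1+\dots+c_i .$$

The case $i=0$ takes $g$ combinations. To pass from $i-1$ to $i$ we use four equations in order: the definition of $X_i$, the definition of $e_{i\pi(i)}$, the equation $e_{i\pi(i)}=c_i$, and the equation which adds $y_{\pi(i)}$ to its block. Each step involves at most $g+4$ variables.

A further $g$ combinations give $z=\sum_ic_i$. With the input axioms, this excludes every value of $z$. We have used at most $6n$ combinations. ■

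Define the *exponent* of a model as the infimum of those $t$ for which all the domains $D(\pi,c,R)$ have $(3,1)$-refutations of size $O(R^t)$ as $R\to\infty$.

COROLLARY 1 *For $n^3\le s\le2^{n/90}$ with $n\ge16$, the best exponent among models of $C_n$ with at most $s$ variables lies between $\lfloor n/(30\log s)\rfloor$ and $2n/\log s+5$.*

**Proof:** The lower bound is Theorem 1. For the upper bound take $g=\lceil2n/\log s\rceil$ in Theorem 2. The number of variables is at most $(n+2)^2+2n\sqrt s\le s$. ■

## 6. Small Domains

The threshold $R_0$ in Theorem 1 may be very large. For linear models we can obtain a strategy of small amplitude, at the price of a smaller $k$.

For $(\xi,\eta)\in\{0,1\}^{2n}$ with an odd number of ones, the graph $\{(i,j)\mid\xi_i=\eta_j\}$ is called an *odd cut*. We use the following result of Cavalar, Göös, Riazanov, Sofronova and Sokolov [5, Theorem 1 and Section 3.3].

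PROPOSITION 2 *There is a function $\mu(n)=n^{1/3-o(1)}$ such that every monotone Boolean circuit on the edges of $K_{n,n}$ which accepts all perfect matchings and rejects all odd cuts has size at least $2^{\mu(n)}$.*

We may assume $\mu(n)\le n$. A linear model has an obvious chart, given by its expressions $b_v+f_v$.

LEMMA 5 *Consider a linear model of weight $s$, and suppose that $k=\lfloor\mu(n)/(40\log^2s)\rfloor\ge3$. For some $\pi$ there is a $k$-strategy of amplitude $s$ whose witnesses lie in $\{0,1\}^{2n}$.*

**Proof:** See the appendix. ■

THEOREM 3 *Under the assumptions of Lemma 5 there is a permutation $\pi$ such that, for all $R\ge n$ and $h\ge1$, every $(k,h)$-refutation of $D(\pi,0,R)$ has size at least*

$$\left(\frac{R}{4hs^2}\right)^k .$$

*In particular, if $s=n^{O(1)}$ and $R\ge8hs^2$, the size is at least $2^{n^{1/3-o(1)}}$.*

**Proof:** Apply Lemma 1 with $u_0=0$, $T=R$ and $H=s$. Let $d_i$ have ones at $\xi_i$ and $\eta_{\pi(i)}$, and zeros elsewhere. Every point $p+u$ lies in $[0..R]^{2n}$, and $|f_z(p+u)|=|f_z(u)|\le n$. So all the original variables are in range. ■

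## 7. Conclusion

The substitutions of Harvey and Stuckey cannot in general be replaced by a small fixed model in linear integer arithmetic together with learning over bounds. On $C_n$, substitution takes $O(n^2)$ arithmetic operations for every range. A model independent of $R$ needs $2^{\Omega(n)}$ variables just to keep the exponent of $R$ bounded, and Corollary 1 gives the cost at intermediate sizes.

Two cases remain open. Our bounds become empty when nogoods may have a number of holes comparable to $R$, which is enough to describe residue classes. They also do not apply to encodings in which the digits of the integers are separate variables. We do not know whether a model of polynomial size admits short refutations in either case.

## Appendix

This appendix contains the two constructions of strategies.

LEMMA 4 *There are nonempty finite sets $S_I\subseteq A_I$, for all $I$ of rank at most $k$, such that $S_J|_I=S_I$ whenever $I\subseteq J$.*

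**Proof:** We first construct polytopes with consistent projections, and then replace them by finite sets. Throughout, $I$ and $J$ have rank at most $k$.

**Part A. Consistent polytopes.**

Let $V^*$ be the real dual of $V$, and let $F_I\subseteq V^*$ be the span of $\{\bar f_v\mid v\in I\}$. Take a finite set of rational hyperplanes through the origin, including the coordinate hyperplanes, such that each $F_I$ is an intersection of some of them. Triangulate the resulting cones. This gives a complete rational simplicial fan in which each $F_I$ is a union of cones.

Choose a rational generator $\rho$ for each ray of the fan. Every $y\in V^*$ has a unique expression

$$y=\sum_\rho t_\rho(y)\,\rho,\qquad t_\rho(y)\ge0,$$

using only the generators of the smallest cone containing $y$. Each $t_\rho$ is continuous, and linear on every cone. If $y\in F_I$, only generators in $F_I$ occur.

For each generator $\rho$ which lies in some $F_I$, fix one vector $\gamma^\rho\in\mathbb Q^X$ with at most $k$ nonzero entries and $\rho=\sum_v\gamma_v^\rho\bar f_v$. Now let $\rho\in F_I$ and $a\in A_I$. The set $I'=I\cup\operatorname{supp}\gamma^\rho$ has rank at most $2k$, so by Lemma 3 we can extend $a$ to some $a'\in A_{I'}$. Define

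$$\langle\rho,a\rangle=\gamma^\rho\cdot a' .$$

Two extensions differ by $f_{I'}(u)$ for some $u\in V$ with $f_I(u)=0$. Since $\rho\in F_I$, we have $\rho(u)=0$, so the value is well defined. From the definition,

$$\langle\rho,a+f_I(u)\rangle=\langle\rho,a\rangle+\rho(u)\qquad(a\in A_I,\ u\in V),\tag{A.1}$$

$$\langle\rho,a\rangle=\langle\rho,a|_I\rangle\qquad(I\subseteq J,\ a\in A_J,\ \rho\in F_I).\tag{A.2}$$

For each hyperplane spanned by a cone of codimension one, choose a rational linear form $\ell$ defining it. Let $\Psi(y)=\sum_\ell|\ell(y)|$.

If $\phi$ is continuous and linear on each cone, then $\phi+L\Psi$ is convex for all large $L$. To see this, follow a line in general position with direction $d$. The slope changes only where the line crosses a hyperplane $\ell=0$. There the two linear pieces of $\phi$ differ by a multiple of $\ell$, so the slope of $\phi$ changes by at most $C_\phi|\ell(d)|$, where $C_\phi$ depends only on $\phi$. The slope of $L\Psi$ increases by $2L|\ell(d)|$. So for $2L\ge C_\phi$ the sum is convex on such lines, and by continuity it is convex everywhere.

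For $\alpha\in\mathbb R^I$ write $\bar\alpha=\sum_v\alpha_v\bar f_v$. Choose $a\in A_I$ and define

$$\chi_I(\alpha)=\alpha\cdot a-\sum_{\rho\in F_I}t_\rho(\bar\alpha)\,\langle\rho,a\rangle+L\Psi(\bar\alpha).$$

By (A.1) this does not depend on $a$. There are finitely many sets $I$, so one integer $L$ makes all the $\chi_I$ convex. Each $\chi_I$ is also positively homogeneous and piecewise linear with rational pieces. It is therefore the support function of a nonempty rational polytope $P_I\subseteq\mathbb R^I$.

If $\bar\alpha=0$, then $\chi_I(\pm\alpha)=\pm\alpha\cdot a$, so $\alpha\cdot b=\alpha\cdot a$ for every $b\in P_I$. Hence the rational points of $P_I$ lie in $a+f_I(V)=A_I$.

If $I\subseteq J$, then (A.2) shows that $\chi_J$ agrees with $\chi_I$ on vectors supported in $I$. Restricting a support function corresponds to projecting the polytope. Therefore

$$P_J|_I=P_I .$$

**Part B. Consistent finite sets.**

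Let $U_I\subseteq A_I$ be the set of vertices of $P_I$. Fix $I\subseteq J$ and put $U=U_J|_I$. Then $U$ is a finite subset of $A_I$, and

$$U_I\subseteq U\subseteq\operatorname{conv}U_I .$$

We use a familiar property of iterated sumsets (compare [12]). Write $mU$ for the set of sums of $m$ elements of $U$. Every $b\in U$ is a rational convex combination of elements of $U_I$. So there is a positive integer $q$ such that, for each $b\in U$, the point $qb$ is a sum of $q$ elements of $U_I$.

Let $m=q|U|$. In a sum of $m+1$ elements of $U$, some element occurs at least $q$ times, and we can replace $q$ of its copies by elements of $U_I$. Hence

$$U+mU=U_I+mU .$$

Fix $b_0\in U$. Since $U$ lies in one coset of $f_I(V)$, there is a nonempty finite set $Q_{IJ}\subseteq V$ with $f_I(Q_{IJ})=mU-mb_0$. Thus

$$U_J|_I+f_I(Q_{IJ})=U_I+f_I(Q_{IJ}).\tag{A.3}$$

Let $Q\subseteq V$ be the sumset of the $Q_{IJ}$ over all pairs $I\subseteq J$, and define

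$$S_I=U_I+f_I(Q).$$

This is a nonempty finite subset of $A_I$. Adding the images of the remaining summands of $Q$ to both sides of (A.3) gives

$$S_J|_I=U_J|_I+f_I(Q)=U_I+f_I(Q)=S_I ,$$

as required. ■

LEMMA 5 *Consider a linear model of weight $s$, and suppose that $k=\lfloor\mu(n)/(40\log^2s)\rfloor\ge3$. For some $\pi$ there is a $k$-strategy of amplitude $s$ whose witnesses lie in $\{0,1\}^{2n}$.*

**Proof:** Put $m=2(k+1)\log s+1$ and $w=2k+3+\lceil m\rceil$. Then $m\le w\le5k\log s\le n/3$. Let

$$W=\{u\in\{0,1\}^{2n}\mid f_z(u)\ge1\}.$$

**Part A. Consistency on small sets.**

This part is the standard translation of local consistency into monotone circuits [7, 4].

A *position* is a partial assignment $f_I(u)$ with $|I|\le w$ and $u\in W$. Its entries lie in $[-s..s]$, so there are at most $s^{3w}$ positions. Given a bipartite graph $G$, define the *lost* positions as the least set such that a position $a$ on $I$ is lost whenever

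- $a_{e_{ij}}\ne0$ for some $(i,j)\in G$ with $e_{ij}\in I$;
- deleting one variable from $a$ gives a lost position; or
- $|I|<w$ and, for some $v\notin I$, every position extending $a$ to $I\cup\{v\}$ is lost.

These rules stabilize within $s^{3w}$ rounds, and each round needs at most $s^3$ gates per position. So a monotone circuit of size at most $s^{6w+3}$ accepts exactly those $G$ for which the empty position is lost.

The circuit rejects every odd cut. Indeed, if $u$ has an odd number of ones, then $f_z(u)\ne0$. Complementing $u$ preserves the graph and negates $f_z(u)$, so we may assume $u\in W$. By induction on the rounds, no position $f_I(u)$ is lost.

Suppose the circuit accepts at least half of the perfect matchings. Take the disjunction of $n^2$ copies, permuting the right vertices independently at random in each. Since $n!\,2^{-n^2}<1$, some choice accepts every perfect matching. It still rejects every odd cut, and its size is at most

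$$s^{7w}\le2^{35k\log^2s}<2^{\mu(n)} .$$

This contradicts Proposition 2. So the circuit rejects more than half of the perfect matchings.

By Lemma 2 at least half of the permutations are $(k+1,m)$-generic. Fix a generic $\pi$ which the circuit rejects, and call a position *safe* if it is not lost for $\pi$. The empty position is safe, and restrictions of safe positions are safe. A safe position on fewer than $w$ variables extends safely to any further variable. A safe position assigns 0 to every $e_{i\pi(i)}$ on which it is defined.

**Part B. From cardinality to rank.**

Let $I$ have rank at most $k$, with basis $B$, and let $v\in I$. By genericity we can write

$$f_v=\sum_{b\in B}\beta_bf_b+\tau f_z+\sum_{i\in E}\lambda_if_{e_{i\pi(i)}},\qquad|E|<m .$$

Every safe position $a$ defined on at least $B\cup\{z,v\}$ therefore satisfies

$$a_v=\sum_{b\in B}\beta_ba_b+\tau a_z .\tag{A.4}$$

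To see this, restrict $a$ to $B\cup\{z,v\}$, extend it safely to the variables $e_{i\pi(i)}$ with $i\in E$, and evaluate the identity at a point of $W$ which gives this position.

Let $S_I^+$ be the set of assignments on $I\cup\{z\}$ all of whose restrictions to at most $k+2$ variables are safe. We claim that every safe position on $B\cup\{z\}$ has exactly one extension in $S_I^+$.

Uniqueness follows from (A.4). For existence, define the extension by (A.4), and consider any set of at most $k+2$ of its variables. The given position extends safely to these variables, since $2k+3\le w$. By (A.4) that safe extension agrees with ours. This proves the claim, and shows that $S_I^+$ is nonempty.

Now let $I\subseteq J$, where $J$ has rank at most $k$. Restriction clearly maps $S_J^+$ into $S_I^+$. Given $a\in S_I^+$, extend $B$ to a basis $B'$ of $J$. Extend $a|_{B\cup\{z\}}$ safely to $B'\cup\{z\}$, and then to an element of $S_J^+$. By uniqueness this element restricts to $a$. So restriction is onto.

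Finally put $S_I=S_I^+|_I$. We have just proved condition (a) of Definition 3. Conditions (b) and (c), and the bound on the amplitude, hold because all restrictions to at most $k$ variables are safe positions. ■
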